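\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{sublemma}{Sublemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\introparagraph}[1]{\medskip\noindent\textbf{\emph{#1.}}}
\newcommand{\CR}{\textup{\textsc{CR-NN}}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\ag}{\mathsf{ag}}

\title{A Short Proof of the Robustness Dichotomy\\ for Nearest Neighbor Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training set that violates its functional dependencies (FDs) can be repaired in many ways, and a prediction is \emph{certifiably robust} if all repairs lead to it. Fan and Koutris proved that certifying robustness for the $k$-Nearest Neighbor classifier takes polynomial time when the FDs have a left-hand-side chain, up to equivalence, and is \textsf{coNP}-complete otherwise. We give a short proof of the whole dichotomy, including the polynomial time test that separates the two cases. A single rewriting rule produces either a chain or two non-closed attribute sets with a closed intersection. The first outcome leads to an algorithm with one recurrence. The second leads to one reduction from SAT that handles every $k$ and every $p$-norm. The only external result we use is the \textsf{NP}-completeness of SAT.
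\end{abstract}

\section{Introduction}

Training data often contains records that contradict each other. Discarding records until the contradictions disappear produces a \emph{repair}~\cite{ABC99}, but there may be exponentially many repairs and no reason to prefer one of them. If they all lead to the same prediction at a test point, then the choice does not matter there, and the point is called \emph{certifiably robust}.

\begin{example}
Take the schema $R(A,B)$ with the FD $A\to B$. The following labeled tuples are listed by their $1$-norm distance from the test point $x=(0,0)$:
\[
(1,0):\mathbf{0}\qquad (2,0):\mathbf{0}\qquad (3,0):\mathbf{1}\qquad (4,0):\mathbf{0}\qquad (1,4):\mathbf{1}.
\]
A repair drops either the first tuple or the last. Either way, two of the three nearest neighbors have label $\mathbf 0$, so $x$ is certifiably robust for $k=3$. It is not robust for $k=2$, since dropping the first tuple ties the vote.
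\end{example}

Fan and Koutris~\cite{FK22} determined the complexity of this problem for $k$-Nearest Neighbors ($k$-NN) under every set of FDs. Their algorithm is a three-case recursion on the FD set, with a separate dynamic program inside one case. Their hardness proof goes from a bounded-occurrence version of SAT to maximal matchings, then to the given schema, then to $1$-NN, and finally to $k$-NN. Two parts are imported from Livshits, Kimelfeld and Wijsen~\cite{LKW21}: the correctness of the passage to the given schema, and the test for tractability.

\introparagraph{Our Contribution} We prove the same theorem, including the two imported parts, with less machinery.
\begin{itemize}
\item All reasoning about equivalence of FD sets is reduced to one rewriting rule (Section~\ref{sec:main}). Its analysis gives both the test for tractability and the witness needed for hardness. No minimal covers are used, and the passage from matchings to repairs is verified by listing three attribute sets.
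\item The algorithm is a single recurrence on subsets of the data (Section~\ref{sec:algorithm}). It leaves the FDs unchanged and has no inner dynamic program.
\item The reduction starts from an arbitrary CNF formula, has three rules for edges, and rests on the pigeonhole principle (Section~\ref{sec:hardness}). General $k$ costs only some isolated edges, so there is no second reduction from $1$-NN to $k$-NN.
\end{itemize}

\section{Related Work}

\introparagraph{Robustness of $k$-NN} Karla\v{s} et al.~\cite{Karlas20} studied certain predictions of $k$-NN over incomplete data. The dichotomy for FDs is due to Fan and Koutris~\cite{FK22}. We keep two of their ideas: comparing two labels below a distance threshold, and placing the forbidden edges of a matching problem closer to the test point than the other edges. They also use extra tuples to fill the neighborhood when $k>1$.

\introparagraph{Subset Repairs} Left-hand-side chains come from the work on counting repairs in~\cite{LK17,LKW21}, where they are shown to characterize the schemas with $P_4$-free conflict graphs. Our recurrence is a form of the usual decomposition of such graphs~\cite{CLS81}; see also the blocktrees in~\cite{CLPS22}. Our map from edges to tuples has the same four cases as the fact-wise reduction of~\cite{LKW21}. We build it from a witness that makes its correctness immediate.

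\introparagraph{Closure Systems} Enlarging the left-hand side of an FD by means of the other FDs is a standard step in computing the canonical basis of Guigues and Duquenne~\cite{GD86}. It is also known that incomparable left-hand sides of that basis have a closed intersection; see~\cite{Wild} for background. Set families that are closed under intersection together with their complement families correspond to the double Horn functions of Eiter, Ibaraki and Makino~\cite{EIM98}. Lemma~\ref{lem:alt} adapts these ideas to chains, with a direct proof.

\introparagraph{Matchings with Forbidden Edges} Chomicki and Marcinkowski~\cite{CM05} showed, from $3$-colorability, that it is \textsf{NP}-hard to decide whether a bipartite graph has a maximal matching that avoids given edges. Other proofs appear in~\cite{Casel} and in~\cite{FK22}, the latter inspired by~\cite{YG80}. Our clause gadget gives a group of vertices one partner too few, a device that also occurs in~\cite{CM05}.

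\section{Preliminaries}

An \emph{instance} over $R(A_1,\dots,A_d)$ is a finite set of $d$-tuples. Each tuple $t$ has a label $L(t)$ in a finite set $\mathcal Y\supseteq\{0,1\}$. An \emph{FD schema} $\bR$ consists of $R$ and a set $\Sigma$ of FDs $X\to Y$, where $X$ and $Y$ are sets of attributes. We call $X$ the \emph{lhs} of the FD.

\introparagraph{Functional Dependencies} An attribute set $S$ \emph{violates} $X\to Y$ if $X\subseteq S$ and $Y\not\subseteq S$. It is \emph{closed} if it violates no FD of $\Sigma$. Write $\ag(s,t)$ for the set of attributes on which the tuples $s$ and $t$ agree. The pair $s,t$ violates an FD, in the usual sense, exactly when $\ag(s,t)$ does. We say that $s$ and $t$ \emph{conflict} if they violate an FD of $\Sigma$. Thus
\begin{equation}\label{eq:conflict}
s \text{ and } t \text{ conflict}\quad\Longleftrightarrow\quad \ag(s,t)\text{ is not closed.}
\end{equation}
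An instance is \emph{consistent} if it has no conflicting pair. Two FD sets are \emph{equivalent} if they have the same consistent instances. Since every attribute set has the form $\ag(s,t)$, this holds exactly when they have the same closed sets.

\introparagraph{Repairs and Robustness} A \emph{repair} of an instance $D$ is an inclusion-maximal consistent subset of $D$. Order $D$ by distance from a test point $x$, resolving equal distances by a given order of the tuples. For $I\subseteq D$, let $\mathcal N_k(I)$ consist of the first $k$ tuples of $I$, or of all of $I$ if $|I|<k$. We say that $I$ \emph{predicts} a label if it occurs in $\mathcal N_k(I)$ strictly more often than every other label. So a tied vote predicts nothing, as in~\cite{FK22}. The point $x$ is \emph{certifiably robust} if some label is predicted by every repair of $D$.

\subsection{Problem Definitions}

\begin{definition}
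In $\CR_<\langle\bR\rangle$ we are given a labeled instance $D$ over $\bR$, its strict order by distance from $x$, and an integer $k\ge1$, and we must decide whether $x$ is certifiably robust. In $\CR_p\langle\bR\rangle$ the tuples are numerical, $x$ is given, and the order comes from the $p$-norm. The versions with $k$ fixed are $\CR_<\langle\bR,k\rangle$ and $\CR_p\langle\bR,k\rangle$.
\end{definition}

Following~\cite{FK22}, we assume that distances can be compared efficiently. Sorting then reduces each $p$-norm problem to the corresponding ordered problem. Hence it suffices to prove upper bounds for $\CR_<$ and lower bounds for $\CR_p$.

\section{Main Results}\label{sec:main}

\begin{definition}[lhs Chain~\cite{LKW21}]
An FD set has an \emph{lhs chain} if its left-hand sides are totally ordered by inclusion.
\end{definition}

\begin{theorem}[Main Theorem; Fan and Koutris~\cite{FK22}]\label{thm:main}
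Fix an FD schema $\bR$ with FD set $\Sigma$, and let $1\le p\le\infty$.
\begin{itemize}
\item If some FD set equivalent to $\Sigma$ has an lhs chain, then $\CR_<\langle\bR\rangle$ and $\CR_p\langle\bR\rangle$ are in $\mathsf{P}$.
\item If none does, then $\CR_<\langle\bR,k\rangle$ and $\CR_p\langle\bR,k\rangle$ are $\mathsf{coNP}$-complete for every $k\ge1$.
\end{itemize}
The case that applies can be determined in time polynomial in the size of $\bR$.
\end{theorem}

The two items are proved in Sections~\ref{sec:algorithm} and~\ref{sec:hardness}. The last assertion follows from the next lemma, which also provides the starting point of both sections. Call a pair $(P,Q)$ of attribute sets an \emph{obstruction} if $P\cap Q$ is closed but neither $P$ nor $Q$ is. Equivalent FD sets have the same obstructions.

\begin{lemma}\label{lem:alt}
An FD set with an lhs chain has no obstruction. Given any FD schema, one can compute in polynomial time either an equivalent FD set with an lhs chain or an obstruction.
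\end{lemma}

\begin{proof}
Suppose that $P$ violates $X\to Y$ and $Q$ violates $X'\to Y'$. In a chain we may assume $X\subseteq X'$, and then $P\cap Q$ violates $X\to Y$. This proves the first claim.

For the second, write $\Sigma$ as a list and apply the following rule as long as possible:
\begin{center}
\emph{if the lhs $X'$ of one entry violates another entry $X\to Y$, replace $X'$ by $X'\cup Y$.}
\end{center}
The closed sets do not change. Indeed, $X\to Y$ stays in the list, and since $X\subseteq X'$, a set that does not violate $X\to Y$ contains $X'$ if and only if it contains $X'\cup Y$. Each step enlarges an lhs, so there are at most $d|\Sigma|$ steps. At the end, delete the entries $X\to Y$ with $Y\subseteq X$, which no set violates. Now \emph{every lhs violates its own entry and no other}.

If the left-hand sides form a chain, return the list. Otherwise, return two incomparable left-hand sides $P$ and $Q$. Neither is closed. Suppose that $P\cap Q$ violates an entry $X\to Y$. Then one of the two sets, say $P$, fails to contain $Y$, and so it violates this entry as well. The entry must be its own, which gives $P=X\subseteq Q$, a contradiction. Hence $P\cap Q$ is closed.
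\end{proof}

\begin{example}
On $\{A\to B,\ AB\to C,\ AC\to E\}$, the rule replaces $AC$ by $ABC$ and produces a chain. On $\{A\to B,\ B\to C\}$, the rule does not apply, and $(\{A\},\{B\})$ is an obstruction.
\end{example}

\section{Tractable Cases}\label{sec:algorithm}

In this section $\Sigma$ has an lhs chain; passing to an equivalent FD set does not change the repairs. Let $t_1<\dots<t_n$ be the tuples of $D$. Given weights $w:D\to\{0,1\}\times\{-1,0,1\}$ and a subset $J\subseteq D$, define
\[
W(J)=\Big\{\sum_{t\in I}w(t)\ \Big|\ I\text{ is a repair of }J\Big\}.
\]
For sets $U,V$ of vectors, write $U+V=\{u+v\mid u\in U,\ v\in V\}$.

\begin{lemma}\label{lem:weights}
The set $W(D)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
A consistent set $J$, possibly empty, is its own only repair. If $J$ is inconsistent, choose among the FDs violated in $J$ one with the smallest lhs, say $X\to Y$. By the chain property, \emph{every conflicting pair in $J$ agrees on $X$}. Take $s,t\in J$ that violate $X\to Y$, and partition $J$ as follows:
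\begin{itemize}
\item $J_1$ contains the tuples that agree with $s$ on both $X$ and $Y$;
\item $J_2$ contains those that agree with $s$ on $X$ but not on $Y$;
\item $J_3$ contains those that do not agree with $s$ on $X$.
\end{itemize}
Both $J_1$ and $J_2$ are nonempty, since $s\in J_1$ and $t\in J_2$, and each tuple of $J_1$ conflicts with each tuple of $J_2$. So the repairs of $J_1\cup J_2$ are the repairs of $J_1$ and the repairs of $J_2$. No tuple of $J_3$ conflicts with a tuple of $J_1\cup J_2$, because they disagree on $X$. So the repairs of $J$ are the unions of a repair of $J_1\cup J_2$ with a repair of $J_3$. Therefore
\begin{equation}\label{eq:rec}
W(J)=\big(W(J_1)\cup W(J_2)\big)+W(J_3).
\end{equation}
Each use of~\eqref{eq:rec} splits a set into disjoint parts, at least two of them nonempty. Starting from $D$, it is thus used at most $n$ times. Each use takes polynomial time, since all the sets $W(J)$ lie in $\{0,\dots,n\}\times\{-n,\dots,n\}$.
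\end{proof}

\begin{theorem}\label{thm:easy}
If $\Sigma$ has an lhs chain, then $\CR_<\langle\bR\rangle$ is in $\mathsf{P}$.
\end{theorem}

\begin{proof}
Say that a label $b$ \emph{challenges} a label $a\ne b$ if, for some repair $I$, it occurs in $\mathcal N_k(I)$ at least as often as $a$. The point $x$ is certifiably robust exactly when some label has no challenger. To test whether $b$ challenges $a$, apply Lemma~\ref{lem:weights} for each $\tau\in\{0,\dots,n\}$ with
\[
w(t_j)=\begin{cases}\big(1,\ [L(t_j)=b]-[L(t_j)=a]\big)&\text{if } j\le\tau,\\ (0,0)&\text{if } j>\tau,\end{cases}
\]
where $[\cdot]$ is $1$ for a true statement and $0$ for a false one. The total weight $(i,m)$ of a repair $I$ records the size of $I\cap\{t_1,\dots,t_\tau\}$ and the lead of $b$ over $a$ in this set. The set equals $\mathcal N_k(I)$ whenever
\begin{equation}\label{eq:prefix}
i=k,\qquad\text{or}\qquad i<k\ \text{ and }\ \tau=n,
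\end{equation}
and every repair satisfies~\eqref{eq:prefix} for some $\tau$. Hence $b$ challenges $a$ if and only if, for some $\tau$, the set $W(D)$ contains a pair $(i,m)$ with $m\ge0$ that satisfies~\eqref{eq:prefix}. Altogether we use Lemma~\ref{lem:weights} at most $|\mathcal Y|^2(n+1)$ times.
\end{proof}

The running time remains polynomial when $\bR$ and $\mathcal Y$, like $k$, are part of the input.

\section{Hardness Result}\label{sec:hardness}

By Lemma~\ref{lem:alt}, the following statement completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:hard}
If $\Sigma$ has an obstruction $(P,Q)$, then $\CR_<\langle\bR,k\rangle$ and $\CR_p\langle\bR,k\rangle$ are $\mathsf{coNP}$-complete for all $k\ge1$ and $1\le p\le\infty$.
\end{theorem}

\begin{proof}
Robustness fails exactly when some repair predicts nothing or two repairs predict different labels. A subset of $D$ is a repair if and only if it is consistent and every omitted tuple conflicts with one of its tuples. All of this can be checked in polynomial time, so both problems are in \textsf{coNP}.

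For hardness we reduce from unsatisfiability of CNF formulas, which is \textsf{coNP}-complete~\cite{Cook71}. Let $\phi$ be a CNF formula with at least one clause, each clause being a nonempty set of literals.

\medskip\noindent\textbf{Step 1: the graph.} We define a simple bipartite graph $G$. Its left side has a vertex $v_z$ for each variable $z$, and an \emph{occurrence} $(C,\lambda)$ for each clause $C$ and literal $\lambda\in C$. Its right side has the literals $z$ and $\neg z$ for each variable $z$, and $|C|-1$ \emph{slots} for each clause $C$. The edges are labeled $0$ or $1$ (Figure~\ref{fig:graph}):
\begin{itemize}
\item $1$-edges join $v_z$ to $z$ and to $\neg z$;
\item $1$-edges join each occurrence $(C,\lambda)$ to all slots of $C$;
\item a $0$-edge joins each occurrence $(C,\lambda)$ to the literal $\lambda$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[yscale=1.05]
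\foreach \j in {1,2,3}{
  \node (v\j) at (3*\j,3) {$v_{z_{\j}}$};
  \node (p\j) at (3*\j-0.7,2) {$z_{\j}$};
  \node (n\j) at (3*\j+0.7,2) {$\neg z_{\j}$};
  \draw (p\j)--(v\j); \draw (v\j)--(n\j);}
\node (o1) at (2.3,0.8) {$(C,z_1)$};
\node (o2) at (5.3,0.8) {$(C,z_2)$};
\node (o3) at (9.7,0.8) {$(C,\neg z_3)$};
\node (s1) at (4.5,-0.7) {slot};
\node (s2) at (7.5,-0.7) {slot};
\foreach \j in {1,2,3}{\draw (o\j)--(s1); \draw (o\j)--(s2);}
\draw[dashed] (o1)--(p1); \draw[dashed] (o2)--(p2); \draw[dashed] (o3)--(n3);
\end{tikzpicture}
\caption{The graph of the clause $C=z_1\vee z_2\vee\neg z_3$. Dashed edges have label $0$.}
\label{fig:graph}
\end{figure}

\begin{sublemma}\label{sub:sat}
$G$ has a maximal matching without $0$-edges if and only if $\phi$ is satisfiable.
\end{sublemma}

\begin{proof}[Proof of Sublemma~\ref{sub:sat}]
A matching is maximal exactly when every edge has a matched endpoint.

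$\Rightarrow$ A literal can be matched only to the vertex of its variable. So $z$ and $\neg z$ are never both matched, and some assignment makes all matched literals true. The $|C|$ occurrences of a clause $C$ can be matched only to its $|C|-1$ slots, so some $(C,\lambda)$ is unmatched. By maximality $\lambda$ is matched, and hence $C$ is satisfied.

$\Leftarrow$ Given a satisfying assignment, match each $v_z$ to its true literal. In each clause, set aside one occurrence of a true literal and match the others to the slots. Every $1$-edge has a matched endpoint, since all slots and all $v_z$ are matched. So does every $0$-edge, since the literal of an unmatched occurrence is true.
\end{proof}

\noindent\textbf{Step 2: the instance.} Form $H$ from $G$ by adding $\lfloor k/2\rfloor$ isolated $0$-edges and $k$ isolated $1$-edges, each with a new left and a new right endpoint. Call a vertex \emph{far} if it lies on no $0$-edge. Every $1$-edge has a far endpoint, namely a vertex $v_z$, a slot or a new vertex.

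Let $N=|V(H)|+|E(H)|$. Identify the vertices and edges of $H$ with distinct integers, taken from $\{dN+1,\dots,dN+N\}$ for the far vertices and from $\{1,\dots,N\}$ for everything else. For an edge $e$ with left endpoint $u$ and right endpoint $v$, define a tuple $t_e$, with the same label as $e$, by
\[
t_e[A]=\begin{cases}0&\text{if }A\in P\cap Q,\\ u&\text{if }A\in P\setminus Q,\\ v&\text{if }A\in Q\setminus P,\\ e&\text{otherwise.}\end{cases}
\]
The reduction outputs $D=\{t_e\mid e\in E(H)\}$ and $x=(0,\dots,0)$, in polynomial time.

For distinct edges $e$ and $f$, the set $\ag(t_e,t_f)$ is $P$ if they share their left endpoint, $Q$ if they share their right endpoint, and $P\cap Q$ if they are disjoint. In particular $t_e\neq t_f$, since the non-closed sets $P$ and $Q$ each miss an attribute. By~\eqref{eq:conflict}, $t_e$ and $t_f$ conflict exactly when $e$ and $f$ share an endpoint. Thus the repairs of $D$ correspond to the maximal matchings of $H$. These are the maximal matchings $M$ of $G$, each extended by all the added edges. Write $I_M$ for the repair obtained from $M$.

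\medskip\noindent\textbf{Step 3: the vote.} A tuple with label $0$ has all its coordinates in $[0,N]$, so its $p$-norm is at most $dN$. The closed set $P\cap Q$ differs from both $P$ and $Q$, so both endpoints of $e$ occur as coordinates of $t_e$. A tuple with label $1$ therefore has a coordinate, and hence a $p$-norm, greater than $dN$. So the tuples with label $0$ come first in the order.

Suppose that $M$ has $q$ edges with label $0$. Then $\mathcal N_k(I_M)$ has $k$ tuples, of which $\min\{k,\lfloor k/2\rfloor+q\}$ have label $0$ and the rest have label $1$. Hence
\[
I_M\text{ predicts }0\quad\Longleftrightarrow\quad q\ge1.
\]
Some repair predicts $0$, because any $0$-edge of $G$ extends to a maximal matching. So $x$ is certifiably robust if and only if every maximal matching of $G$ contains a $0$-edge. By Sublemma~\ref{sub:sat}, this holds if and only if $\phi$ is unsatisfiable.
\end{proof}

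\section{Conclusion}

The dichotomy of Fan and Koutris comes down to whether two non-closed attribute sets can have a closed intersection. If they cannot, every inconsistent instance splits as in~\eqref{eq:rec}. If they can, the two sets encode the two sides of a bipartite graph, and one instance with small integer coordinates gives hardness for all $p$-norms at once. Lemmas~\ref{lem:alt} and~\ref{lem:weights} and the encoding of matchings do not involve nearest neighbors, so they may also help in classifying robustness for other learning algorithms.

\end{document}
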